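# Ricci Flow Can Make Expanders, and Networks with Any Sparse Community Pattern, Positively Curved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community detection by discrete Ricci flow expects communities to be positively curved and to shrink, while the edges between them stretch. Sparse networks present an obstruction: by a theorem of Salez, a large bounded-degree expander with unit edge lengths has many edges of negative Ollivier curvature. We show that this obstruction disappears when edge lengths may vary. We construct bounded-degree expanders on which the Ricci flow, with uniform neighbor measures and step size below one, makes every edge positively curved from any initial lengths. More generally, each fixed connected graph of bounded degree is the pattern of arbitrarily large $n$-vertex networks of expander communities that have this property after $O(\log n)$ edges are changed. Before the change, the flow shrinks the communities to points. If the pattern has minimum degree at least three and girth at least six, it also stretches every edge between them to infinity. Finally, a polylogarithmic ratio between the longest and shortest edges is both sufficient and necessary for positively curved expanders to exist.

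## 1 Introduction

A community in a network is a set of nodes that is well connected internally and loosely attached to the rest. Ni, Lin, Luo and Gao [1] proposed to find communities with a discrete Ricci flow, which shortens edges of positive Ollivier curvature [2] and lengthens edges of negative curvature. Their guiding picture is the connected sum decomposition of a 3-manifold, with communities in the role of the positively curved pieces. They analyzed the flow rigorously on a symmetric family whose communities are cliques.

Large networks are usually sparse, and the sparse counterpart of a clique is an expander. Here the picture meets a difficulty. Answering a question of Milman and Naor [3, Problem T], Salez [4] proved that a positive fraction of the edges of every large bounded-degree expander are negatively curved.

That theorem concerns unit edge lengths, which are only the starting point of the flow. Two questions remain.

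1. Can the flow turn a large sparse community into a positively curved one?
2. Does any arrangement of communities force negative curvature to persist?

### 1.1 Our Contribution

We study the flow of [1] with uniform neighbor measures. The first question has a positive answer: there are bounded-degree expanders on which the flow, with any step size below one, makes every edge positively curved after finitely many iterations. The Milman–Naor question therefore has opposite answers for unit lengths and for general edge lengths.

This is the one-community case of Theorem 4.1, which also addresses the second question. Fix any connected graph $H$ of bounded degree. We replace its vertices by large expanders and its edges by perfect matchings, in such a way that the flow shrinks each expander to a point. If $H$ has minimum degree at least three and girth at least six, the flow also stretches every matching edge to infinity, exactly as [1] predicts. After a change of only $O(\log n)$ edges, however, the whole network shrinks and becomes positively curved, the matchings included.

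Theorems 4.2 and 4.3 locate the scale at which the unit-length obstruction ends. Positively curved expanders exist with lengths in $[1,(\log n)^7]$, and they do not exist with lengths in $[1,o(\sqrt{\log n})]$.

The construction resembles a connected sum. To bring two distant nodes close together, we join them by a handle that narrows to a thin neck. The random walk carries handles to handles, so they are not stretched, and occasionally it exchanges the two ends of a neck, which contracts it. The places where handles branch would create negative curvature. We suppress this by giving the walk a strong drift away from the necks, and we realize the drift in an unweighted graph through a tower of torus coverings.

### 1.2 Related Work

For unit lengths, Münch and Salez [5] made the theorem of [4] quantitative. Non-negative curvature is now known to imply polynomial volume growth, for transitive graphs [6] and for all bounded-degree graphs [7]. The conflict between sparsity, expansion and curvature also appears in the design of graph neural networks [8]. Our examples show that neither non-expansion nor polynomial growth of hop balls extends to general edge lengths.

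It is essential here that the metric comes from lengths on the edges that the walk uses, as it does along the flow. For arbitrary metrics the Milman–Naor question is empty, since every walk is non-negatively curved when all distances equal one.

Bai et al. [9] proved existence and uniqueness for a continuous-time flow. Li and Münch [10] proved convergence to constant curvature for the discrete flow with surgery. Lin and Liu [11] studied prescribed curvature on graphs of girth at least six. These results leave open whether an expander can reach positive curvature.

Our proofs use several known ideas: path coupling [12], metrics built from stopping times [13], expansion in semidirect products [14, 15], random generators and lifts for abelian groups [16, 17], and Ishikawa's argument for averaged iterations [18], a relative of which appears in [10]. The proof of Theorem 4.3(a) adapts [5].

## 2 Ollivier's Ricci Curvature, the Ricci Flow and Expanders

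### 2.1 Curvature

Let $G=(V,E)$ be a finite connected graph with positive edge lengths $w$, and let $d$ be the shortest path metric. The Wasserstein distance $W_d(\mu,\nu)$ is the least value of $\mathbb E\,d(X,Y)$ over couplings of $\mu$ and $\nu$. Let $P_x$ be the uniform measure on the neighbors of $x$. For $\alpha\in[0,1)$ put
$$m_x=\alpha\delta_x+(1-\alpha)P_x,\qquad \kappa_{xy}=1-\frac{W_d(m_x,m_y)}{d(x,y)}.$$
These are the measures of [1] with power $p=0$.

### 2.2 The Ricci flow

The flow with step size $\varepsilon\in(0,1]$ is
$$w^{(t+1)}_{xy}=(1-\varepsilon)\,d^{(t)}(x,y)+\varepsilon\,W_{d^{(t)}}(m_x,m_y),\qquad xy\in E, \tag{1}$$
where $d^{(t)}$ is the path metric of $w^{(t)}$. The right side equals $(1-\varepsilon\kappa^{(t)}_{xy})\,d^{(t)}(x,y)$. We perform no surgery. We also omit the rescaling step of [1], which changes no curvature when $p=0$.

### 2.3 Expanders and community patterns

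A graph has *gap at least* $\lambda$ if every function $f$, with mean $\bar f$, satisfies
$$\sum_{xy\in E}(f(x)-f(y))^2\ge\lambda\sum_x(f(x)-\bar f)^2 .$$
Expanders are arbitrarily large graphs of bounded degree with gap bounded below. We use one external theorem about them.

**Theorem (Kassabov [14]).** *The symmetric groups $S_N$ have symmetric generating sets of bounded size whose Cayley graphs have gap bounded below, uniformly in $N$.*

Let $H$ be a simple graph with $|H|$ vertices. A network has *pattern* $H$ if its vertices are partitioned into communities $V_a$, $a\in V(H)$, and the edges between communities consist of one perfect matching between $V_a$ and $V_b$ for each edge $ab$ of $H$.

## 3 Construction of the Networks

Let $H$ be connected with maximum degree at most $\Delta$. Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $\Delta$. Let $h$ be an integer that is large in terms of $H$ and $\Delta$, and put $N=64^h/2$.

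**Step 1: pairs.** Color the edges of $H$ properly with $\Delta+1$ colors. Each color defines an involution of $V(H)$, which exchanges the ends of the edges of that color. Put $U=V(H)\times\mathbb F_2^N$. Let $\mathcal S$ be the following list of permutations of $U$:

- the color involutions, acting on the first factor;
- Kassabov's generators, permuting the coordinates of the second factor;
- the translations of the second factor by $e_1$ and by a fixed vector with $N/2$ ones.

This list is closed under inversion, and its length is at most some $s_0=s_0(\Delta)$.

An *inner pair* has the form $\{(a,\xi),(a,\xi+e_i)\}$. It is *marked* if $i=1$. An *outer pair* has the form $\{(a,\xi),(b,\xi)\}$, where $\{a,b\}$ is the image of an edge of $H$ under a product of color involutions. It is *marked* if $ab$ is itself an edge of $H$.

These pairs are the edges of a connected graph $K$ on $U$, whose degrees and diameter are at most $2N$. Every $s\in\mathcal S$ permutes the inner pairs and permutes the outer pairs. The ends of a marked pair are exchanged by some $s\in\mathcal S$.

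Fix a constant $A=2^k\ge\max(2^{15},8s_0)$ and an integer $\ell$ with
$$h\le \ell\le 2^N/(10k).$$
Put $J=\ell+h$.

**Step 2: the base chain.** For each $u\in U$ take a copy of the complete 64-ary tree of depth $h$. Its root has *level* $J$ and its $2N$ leaves have level $\ell$. For each neighbor $v$ of $u$ in $K$, choose a different leaf and hang from it a path, called a *leg*,
$$(u,v,\ell-1),\ \dots,\ (u,v,1),\ (u,v,0).$$
The last entry is the level. The tree with its legs is the *well* of $u$. Finally, join $(u,v,0)$ to $(v,u,0)$ by an edge, the *neck* of the pair $\{u,v\}$. Call the resulting graph $B$.

Each $s\in\mathcal S$ permutes the vertices of $B$. It sends a vertex of the tree of $u$ to the same vertex of the tree of $su$, and it sends $(u,v,j)$ to $(su,sv,j)$. The base chain has the following moves:

- one level up along $B$, at rate $A$;
- down along each edge of $B$, or across a neck, at rate 1;
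- by each $s\in\mathcal S$, at rate 1.

**Step 3: tori.** Put $F_j=(\mathbb Z/2^{j+2})^k$ and $L=2^{J+2}$. Choose $\psi:\mathbb F_2^N\to F_J$ such that
$$2^{-N}\sum_\xi\operatorname{Re}\chi(\psi(\xi))\le\tfrac12\quad\text{for every nontrivial character $\chi$ of $F_J$}. \tag{2}$$
By Hoeffding's inequality, a uniformly random $\psi$ violates (2) for a given $\chi$ with probability at most $e^{-2^N/8}$. Since $|F_J|<e^{2^N/8}$, a suitable $\psi$ exists.

Replace each vertex $b$ of level $j$ by the torus $\{b\}\times F_j$. From $(b,z)$ allow the following moves, each at rate 1:

- move $b$ up, and replace $z$ by any one of its $A$ preimages under the reduction $F_{j+1}\to F_j$;
- move $b$ down along an edge, and reduce $z$;
- move $b$ across a neck or by some $s\in\mathcal S$, and keep $z$;
- keep $b$, and apply a step $z\mapsto z\pm e_i$ or a reflection $z_i\mapsto1-z_i$, where $1\le i\le k$;
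- if $b$ is the root of the well of $(a,\xi)$, apply a *twist* $z\mapsto z\pm\psi(\xi)$.

Each vertex has at most $q=A+64+s_0+3k+2$ moves. The number of moves from $x$ to $y$ equals the number from $y$ to $x$. Discarding loops, we obtain an undirected multigraph $M$ with degrees at most $q$.

**Step 4: a simple regular graph.** Put $D=8q+5$ and replace each vertex of $M$ by a *cluster* of $D+1$ vertices. Join two clusters by as many disjoint perfect matchings as there are edges between them in $M$. Inside the cluster of $x$, place a complete graph with $\deg_M(x)$ disjoint perfect matchings removed. This is possible because $D+1$ is even. The result is a simple $D$-regular graph $G$. The community $V_a$ consists of all vertices lying over the wells of the points $(a,\xi)$.

Define $G^\circ$ in the same way, with the necks of the outer pairs omitted. We take the matchings in Step 4 from fixed ordered lists, so that $G$ and $G^\circ$ differ only at the clusters over those necks.

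## 4 Results

**Theorem 4.1.** *For every $\Delta$ there are constants $D,c,C>0$ with the following property. Let $H$ be a finite connected graph with maximum degree at most $\Delta$. For infinitely many $n$ there are connected simple $D$-regular graphs $G^\circ$ and $G$ on the same $n$ vertices such that:*

*(a) $G^\circ$ has pattern $H$. In both graphs, every community induces a subgraph with gap at least $c$. The two edge sets differ in at most $C|H|^2\log n$ edges.*

*Moreover, for all $\alpha\in[0,1)$, all $\varepsilon\in(0,1]$ and all positive initial lengths, the flow (1) behaves as follows.*

*(b) On $G$, every length tends to zero exponentially. If $\varepsilon<1$, then from some iteration onward every edge has positive curvature.*

*(c) On $G^\circ$, every intra-community length tends to zero exponentially. If $H$ has minimum degree at least 3 and girth at least 6, every inter-community length tends to infinity exponentially.*

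When $H$ is a single vertex, the graphs $G$ are expanders. With unit lengths a positive fraction of their edges are negatively curved [4], and the flow with $\varepsilon<1$ removes all of this negative curvature.

Theorem 4.1 uses long legs. Short legs change more edges but give much better control of the lengths.

**Theorem 4.2.** *Theorem 4.1 also holds with $n/\log n$ in place of $C|H|^2\log n$, and with two further conclusions.*

*(a) $G$ has edge lengths in $[1,(\log n)^7]$ for which every edge has curvature at least $c(1-\alpha)/\log n$.*

*(b) From unit lengths, the flow on $G$ makes every edge shorter than $1/2$ within $C\log n\log\log n/(\varepsilon(1-\alpha))$ iterations.*

Up to the exponent in (a) and the factor $\log\log n$ in (b), these ranges of length and time cannot be reduced.

**Theorem 4.3.** *Let $G$ be any connected $D$-regular graph on $n$ vertices, with $D\ge3$.*

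*(a) Suppose that $G$ has gap at least $\lambda>0$, and that for some $\alpha\in[0,1)$ and some lengths in $[1,R]$ every edge has non-negative curvature. Then $R\ge c_D\,\lambda\sqrt{\log n}$, where $c_D>0$ depends only on $D$.*

*(b) In the flow from unit lengths, some edge has length at least $1/2$ at every time $t\le(\log_Dn-1)/4$.*

The proofs are in the Supplementary Materials.

**Remark.** The experiments of [1] weight the neighbors of $x$ by $\exp(-d(x,\cdot)^p)$ with $p>0$. The graphs $G$ have positively curved lengths for these measures too. If all lengths are at most $s$, each weighted measure is within $s^p$ of $m_x$ in total variation, hence within $2s^{1+p}$ in $W_d$. So scaling positively curved lengths by a small enough factor preserves positivity. We make no claim about the rescaled flow with $p>0$.

## 5 Conclusion

Once edge lengths may vary, sparsity and expansion are compatible with positive curvature, and the Ricci flow finds suitable lengths by itself. The picture of communities that shrink while their connections stretch can therefore hold in bounded degree with arbitrarily large expander communities. It is also fragile: logarithmically many edges can decide whether the connections stretch or shrink.

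Our networks are specially designed and their degree is a large constant. We have not shown that typical expanders become positively curved. Nor have we determined the relative lengths on $G$ in the limit, so we do not claim that every threshold rule fails there. The exact exponent of the necessary length ratio, between $1/2$ and $7$, remains open.

# Supplementary Materials

## A Skeletons and the Ricci flow

Let $P$ be a Markov kernel on a finite set, with rows $P_x$. Let $\Sigma$ be a graph on the same set whose edges satisfy $P_x(y)>0$. Give its edges positive weights $\omega$, and let $d_\Sigma$ be its path metric, which is infinite between different components. For $0<\kappa\le1$, we call $\Sigma$ a *$\kappa$-skeleton* if
$$W_{d_\Sigma}(P_x,P_y)\le(1-\kappa)\,\omega_{xy}\quad\text{for every edge $xy$ of $\Sigma$}.$$
Its *spread* is $\max\omega/\min\omega$.

**Lemma A.1.** *Let $\Sigma$ be a $\kappa$-skeleton for the simple random walk on a connected graph $G$, and put $\kappa'=(1-\alpha)\kappa$.*

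*(i) Along the flow, $d^{(t)}(x,y)\le C_0(1-\varepsilon\kappa')^t\,d_\Sigma(x,y)$ for $x,y$ in the same component of $\Sigma$, where $C_0=\max_\Sigma w^{(0)}/\omega$.*

*(ii) If $\Sigma$ is connected, the lengths $w_{xy}=d_\Sigma(x,y)$ give every edge of $G$ curvature at least $\kappa'$.*

*(iii) If $\Sigma$ is connected and $\varepsilon<1$, then $\min_e\kappa_e^{(t)}$ is non-decreasing, with limit at least $\kappa'$.*

*Proof.* By convexity, $W_{d_\Sigma}(m_x,m_y)\le(1-\kappa')\omega_{xy}$ on the edges of $\Sigma$. If (i) holds at time $t$, then (1) gives $w^{(t+1)}\le C_0(1-\varepsilon\kappa')^{t+1}\omega$ on those edges. This proves (i) by induction.

The lengths in (ii) have path metric $d_\Sigma$. Summing the contraction along a shortest path in $\Sigma$ proves (ii).

The right side of (1) satisfies the triangle inequality on $V$. Hence $w^{(t)}_{xy}=d^{(t)}(x,y)$ for $t\ge1$, and in (iii) we may assume this for $t=0$ as well. Then $w^{(t+1)}=\Phi(w^{(t)})$, where
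$$\Phi(w)_{xy}=(1-\varepsilon)w_{xy}+\varepsilon W_{d_w}(m_x,m_y).$$
The map $\Phi$ is homogeneous, and
$$w\ge w'\ \Longrightarrow\ \Phi(w)-\Phi(w')\ge(1-\varepsilon)(w-w'). \tag{3}$$
Therefore $r_t=\max_e w_e^{(t+1)}/w_e^{(t)}=1-\varepsilon\min_e\kappa^{(t)}_e$ decreases to a limit $r\geq 1-\varepsilon$.

By (i), $w^{(j)}\le C_1(1-\varepsilon\kappa')^jw^{(0)}$ with $C_1$ independent of $j$. Applying $\Phi^t$ gives
$$w^{(t+j)}\le C_1(1-\varepsilon\kappa')^j\,w^{(t)}. \tag{4}$$

Fix $j$. For $s\ge t$ put $u^{(s)}=r_tw^{(s)}-w^{(s+1)}\ge0$. By (3), $u^{(s+1)}\ge(1-\varepsilon)u^{(s)}$, so on every edge
$$\frac{u^{(s)}}{w^{(s)}}\le\frac{r_0}{1-\varepsilon}\cdot\frac{u^{(s+1)}}{w^{(s+1)}}.$$
Take an edge attaining $r_{t+j}$. There $u^{(t+j)}/w^{(t+j)}=r_t-r_{t+j}$, which tends to zero as $t\to\infty$. On this edge, each ratio $w^{(s+1)}/w^{(s)}$ with $t\le s<t+j$ is thus $r-o(1)$. Now (4) gives $r^j\le C_1(1-\varepsilon\kappa')^j$. Since $j$ is arbitrary, $r\le1-\varepsilon\kappa'$. ∎

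**Lemma A.2 (lifting).** *Let $\pi$ be a surjection with $\pi_*\tilde P_x=P_{\pi x}$ for all $x$. Suppose that $P$ has a $\kappa$-skeleton $\Sigma$ of spread $R$. Suppose that $\tilde P$ has a $\kappa$-skeleton with weights in $[1,2]$ whose components are the fibers of $\pi$, each of diameter at most $\rho$, where $\rho\geq1$. Then $\tilde P$ has a $\kappa/2$-skeleton of spread at most $4\rho R/\kappa$, whose components are the preimages of those of $\Sigma$.*

*Proof.* Normalize $\min\omega=1$ on $\Sigma$. Keep the edges in the fibers, with their weights multiplied by $\kappa/(4\rho)$. They still satisfy the contraction. Over each edge of $\Sigma$ add one transition of $\tilde P$, with the same weight.

A path of length $d$ in $\Sigma$ has at most $d$ edges, so it can be lifted by crossing at most $d+1$ fibers. The new metric therefore satisfies
$$\tilde d(x,y)\le(1+\kappa/4)\,d_\Sigma(\pi x,\pi y)+\kappa/4 .$$
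Every coupling of $P_{\pi x}$ and $P_{\pi y}$ lifts to a coupling of $\tilde P_x$ and $\tilde P_y$. On an added edge of weight $\omega\ge1$, the cost is thus at most $(1+\kappa/4)(1-\kappa)\omega+\kappa/4\le(1-\kappa/2)\omega$. ∎

**Drift.** For the chains of Steps 2 and 3, let $P$ perform each move with probability $\text{rate}/D$ and otherwise stay in place. The simple random walk on $G$ then projects to the kernel on $M$, which projects to the kernel on $B$. The same holds for $G^\circ$.

To couple the ends of a skeleton edge $f$, we perform some of their moves together and the others alone. The total rate is at most $2q\le D$. For each resulting pair of positions we choose a connecting path in the skeleton, and we put
$$\operatorname{dr}_\omega(f)=\sum\text{rate}\cdot(\text{weight of the path}-\omega_f).$$
This expression is linear in $\omega$. The transport cost is at most $\omega_f+\operatorname{dr}_\omega(f)/D$.

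**Lifetimes.** Let $\mathcal G$ generate a finite continuous-time chain with killing. Suppose that its expected lifetime $T$ is at most $1/\gamma$ from every state. Since $\mathcal GT=-1$ and $\mathcal G1\le0$, the function $\varphi=1+\gamma T$ satisfies
$$1\le\varphi\le2,\qquad \mathcal G\varphi\le-\gamma. \tag{5}$$

## B Skeletons for the networks

**Lemma B.1.** *With or without the outer necks, $B$ has weights that make it a $c/(N+\ell)$-skeleton for the base chain, of spread at most $C(N+\ell)64^J$.*

*Proof.* Give a neck *index* 0, and give an edge between levels $j-1$ and $j$ index $j$.

*The coupling.* Moves along $B$ are made alone. Each $s\in\mathcal S$ is applied to both ends together, with one exception: at the neck of a marked pair, one permutation exchanging the ends is applied to each end alone. Either of these two moves makes the ends coincide.

Let $\omega(sf)$ be the weight of the path joining the images under $s$ of the ends of $f$. For a neck this path is a neck, and otherwise we take the unique path within the well. It is a single edge of the same index unless $f$ has index $\ell$. In that case the leg and the leaf may be separated. The path then consists of the top edge of the image leg and at most two tree edges of each index above $\ell$.

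Let $f$ have index $j\ge1$, and let $f^+$ be the edge above it, if there is one. Then
$$\operatorname{dr}_\omega(f)=-(A+1)\omega_f+A\,\omega_{f^+}+\sum_{f'}\omega_{f'}+\sum_{s}\big(\omega(sf)-\omega_f\big). \tag{6}$$
Here $f'$ runs over the remaining edges of $B$ that meet $f$. At most 63 of them have index $j$, and at most 64 have index $j-1$. For a neck $f$ with adjacent edges $f_1,f_2$,
$$\operatorname{dr}_\omega(f)=-2\omega_f+A(\omega_{f_1}+\omega_{f_2})+\sum_s\big(\omega(sf)-\omega_f\big)-2\omega_f\mathbf 1_{\text{marked}}. \tag{7}$$

*An auxiliary chain.* Consider states $(e,j)$, where $e$ is an edge of $K$ and $0\le j\le\ell$. The transitions are:

- $e\to se$ at rate 1, for each $s\in\mathcal S$;
- $j\to j-1$ at rate $A$, if $j\ge1$;
- $j\to j+1$ at rate 2 if $j=0$, and at rate 1 if $0<j<\ell$.

The chain is killed at rate 2 when $j=0$ and $e$ is marked. Let $\mathcal G$ be its generator. We claim that its expected lifetime is at most $C(N+\ell)$.

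Without killing, the two coordinates are independent. The direction $i$ of an inner pair performs a symmetric walk on $N$ points. By Kassabov's theorem this walk has gap at least some constant $\lambda>0$. Effective resistances are then at most $2/\lambda$, so the commute time identity bounds the expected time to reach $i=1$ by $2N/\lambda$. An outer pair becomes marked in an expected time bounded in terms of $H$ alone, which is at most $N$ for large $h$.

The generator of the second coordinate, applied to $g(j)=2^j-1$, is at most $2-(A/2-1)g$. For $t\ge\ell$ it follows that
$$\mathbb P(j_t\ne0)\le2^\ell e^{-(A/2-1)t}+\frac2{A/2-1}\le\frac12 .$$
Wait for time $\ell$, and then until $e$ is marked. At that moment $j=0$ with probability at least $1/2$. In that case the next event is killing with probability at least $2/(s_0+4)$. Repeating this trial proves the claim.

We obtain $\gamma=c/(N+\ell)\le1$ and a function $\varphi(e,j)$ satisfying (5).

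*The weights.* Put $\omega=\omega'+\omega''$. For each pair $e$ whose neck is present, let
$$\omega'=A^{-j}\varphi(e,j)$$
on the edges of index $j\le\ell$ in its neck and its two legs. Let $\omega'=0$ on all other edges. On every edge of index $j$, let
$$\omega''=\frac{\gamma}{2A}\,64^{-j}.$$

*Drift of $\omega''$.* For $j\ge1$ we have $\omega''(sf)\le2\omega''_f$. By (6) and the choice of $A$,
$$\operatorname{dr}_{\omega''}(f)\le\Big(-(A+1)+\frac A{64}+63+64^2+s_0\Big)\omega''_f\le-\frac A2\,\omega''_f .$$
At a neck, (7) gives $\operatorname{dr}_{\omega''}(f)\le\gamma/2$.

*Drift of $\omega'$.* Write $\varphi_j=\varphi(e,j)$. On an edge of index $0<j<\ell$ that carries $\omega'$, the first three terms of (6) equal
$$A^{-j}\big[(\varphi_{j+1}-\varphi_j)+A(\varphi_{j-1}-\varphi_j)\big].$$
For $j=\ell$ the same formula holds with $\varphi_{\ell+1}=0$. At a neck, the first two terms of (7) equal $2(\varphi_1-\varphi_0)$. In all three cases,
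$$\operatorname{dr}_{\omega'}(f)\le A^{-j}\,\mathcal G\varphi(e,j)\le-\gamma A^{-j}.$$
On the other edges the drift of $\omega'$ vanishes, except at index $\ell+1$, where it is at most $2A^{-\ell}$. For large $h$,
$$(A/64)^\ell\ge8^\ell\cdot2N\ge1024/\gamma .$$
This says that $2A^{-\ell}\le(A/4)\,\omega''_f$ at index $\ell+1$.

*The total.* At a neck the drift is at most $-\gamma/2$, and $\omega_f\le3$. At indices $1,\dots,\ell$ it is at most $-\gamma\omega_f/2$. At higher indices it is at most $-A\omega_f/4$. So $B$ is a $\gamma/(6D)$-skeleton. All weights lie between $\gamma64^{-J}/(2A)$ and 3. ∎

**Lemma B.2.** *With or without the outer necks, the torus edges $\{(b,z),(b,z+e_i)\}$ have weights in $[1,2]$ that make them a $c/L^3$-skeleton for the kernel on $M$.*

*Proof.* Apply each move to both ends together. In an upward move, pair a preimage $z'$ of $z$ with $z'+e_i$. Every move then takes a torus edge to a torus edge in the same direction.

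When $z_i=0$, the reflection $z_i\mapsto1-z_i$ exchanges the two ends. In this case apply it to each end alone. The edge thus follows a Markov chain that is killed at rate 2 when $z_i=0$, and the drift of a weight function is its image under the generator. By (5), it suffices to bound the expected lifetime by $CL^3$.

Run the chain without killing, and represent $z_i$ by an integer $I$. The steps $\pm e_i$ add $\pm1$ to $I$. The reflection in coordinate $i$ changes its sign, and a twist adds a representative of $\pm\psi(\xi)_i$. An upward move from level $j$ adds $2^{j+2}$ times an independent fair bit. No other move changes $I$.

Condition on everything except the steps $\pm e_i$. Then $I_t$ has the law of a constant plus a simple random walk of total rate 2 at time $t$. At $t=L^2$, Fourier inversion and the bound $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$ give
$$\mathbb P(I_t\equiv0\bmod L)\ge\frac1L\Big(1-2\sum_{r\ge1}e^{-16r^2}\Big)\ge\frac1{2L}.$$
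The side of every torus divides $L$, so this event implies $z_i=0$. The chain is therefore killed by time $L^2+1$ with probability at least $c/L$, from any state. ∎

**Lemma B.3.** *In $G$ and in $G^\circ$, the edges inside the clusters, with unit weights, form a $1/2$-skeleton. Each cluster has diameter at most 2.*

*Proof.* Two vertices of one cluster have at least $D-1-2q>0$ common neighbors in it. They also have equally many neighbors in each cluster. Match each common neighbor with itself. Match the remaining neighbors, at most $2q+1$ on each side, within clusters. The cost is at most $2(2q+1)/D\le1/2$. ∎

Applying Lemma A.2 to the tori with $\rho=kL$, and then to the clusters with $\rho=2$, gives the following.

**Proposition B.4.** *Put $\kappa=c/(N+\ell+L^3)$. The simple random walk on $G$ has a connected $\kappa$-skeleton of spread at most $C(N+\ell)64^JL\kappa^{-2}$. The simple random walk on $G^\circ$ has a $\kappa$-skeleton whose components are the communities.*

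## C Expansion of the communities

All norms in this section are $\ell^2$ norms for counting measure.

**Lemma C.1.** *If $g:\mathbb F_2^N\to\mathbb R$ satisfies $\|g\circ s-g\|\le\delta$ for every $s\in\mathcal S$ acting on the second factor, then $\|g-\bar g\|\le C\delta$.*

*Proof.* Let $g_0$ be the average of $g$ over all coordinate permutations. Kassabov's theorem gives $\|g-g_0\|\le C\delta$. Hence each of the two translations moves $g_0$ by at most $C\delta$. By symmetry, so does translation by any vector with one or $N/2$ ones.

Let $Y$ be a nonempty set of coordinates. If $|Y|>N/2$, a random singleton meets $Y$ with probability at least $1/2$. If $|Y|\le N/2$, generate a random set of size $N/2$ by choosing one element from each pair of a random perfect matching. A fixed element of $Y$ is matched outside $Y$ with probability at least $1/2$. The intersection with $Y$ is therefore odd with probability at least $1/4$.

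So, for one of the two kinds of random translation, the character indexed by $Y$ changes sign with probability at least $1/4$. Averaging Parseval's identity over both kinds gives $\|g_0-\bar g\|\le C\delta$. ∎

**Lemma C.2.** *In $G$ and in $G^\circ$, every community induces a subgraph with gap at least $c$.*

*Proof.* First let $f$ be a function on the corresponding part of $M$. Let $\mathcal E$ be the sum of its squared differences over the edges of that part.

The top level is $\mathbb F_2^N\times F_J$. On it, let $g(\xi,z)$ be the mean of $f(\cdot,z)$. Lemma C.1, applied for each $z$, gives $\|f-g\|^2\le C\mathcal E$. For the twist $\tau(\xi,z)=(\xi,z+\psi(\xi))$, Parseval's identity and (2) give the first inequality in
$$\|g-\bar g\|\le\|g\circ\tau-g\|\le\|f\circ\tau-f\|+2\|f-g\|.$$
Let $a_j$ be the sum of $(f-\bar g)^2$ over level $j$. We have shown that $a_J\le C\mathcal E$.

Each vertex of level $j-1$ has $A$ neighbors above it, and each vertex of level $j$ has at most 64 below it. Hence
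$$A\,a_{j-1}\le128\,a_j+2\mathcal E_j,$$
where $\mathcal E_j$ is the part of $\mathcal E$ between these two levels. Since $A\ge256$, summing over $j$ gives $\sum_ja_j\le2a_J+\mathcal E\le C\mathcal E$. This is the required gap in $M$.

Now consider a function on a community of $G$ or $G^\circ$. Each cluster has gap at least $D+1-2q\ge1$, which controls the variance within clusters. By Jensen's inequality, a perfect matching between two clusters contributes at least $D+1$ times the squared difference of their means. The gap in $M$ therefore controls the variance between clusters. ∎

## D Proof of Theorems 4.1 and 4.2

A well has at most $64^{J-j}$ vertices of level $j$, and $|F_j|=4^kA^j$. Hence
$$n\asymp|H|\,2^NA^J,\qquad\log n\asymp N+\ell .$$

In $G^\circ$, only the color involutions move a vertex to another community. For each edge $ab$ of $H$, the involution of its color gives one perfect matching between $V_a$ and $V_b$. So $G^\circ$ has pattern $H$. Lemma C.2 gives the gap of the communities, and it follows that both graphs are connected.

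There are at most $|H|^22^N$ outer pairs. The neck of each one affects a bounded number of edges, because $|F_0|=4^k$. So $G$ and $G^\circ$ differ in at most $C|H|^22^N$ edges.

Proposition B.4 and Lemma A.1 give Theorem 4.1(b) and the first assertion of (c).

For the second assertion of (c), let $d_H(x,y)$ be the distance in $H$ between the communities of $x$ and $y$. Take an edge $xy$ of $G^\circ$ with $x\in V_a$, $y\in V_b$ and $a\neq b$. Define a function equal to 0 at $a$, to 1 at $b$, to $-1$ at the other neighbors of $a$, and to 2 at the other neighbors of $b$. It is 1-Lipschitz for the metric of $H$, because the girth is at least 6. Testing against it gives
$$W_{d_H}(m_x,m_y)\ge1+\frac{1-\alpha}D(\deg a+\deg b-4)\ge1+\frac{2(1-\alpha)}D .$$
Every path from $x'$ to $y'$ contains at least $d_H(x',y')$ inter-community edges. Induction in (1) therefore yields
$$d^{(t)}\ge\big(\min w^{(0)}\big)\Big(1+\frac{2\varepsilon(1-\alpha)}D\Big)^t d_H .$$
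This proves (c).

Everything so far holds for every admissible $\ell$.

*Theorem 4.1.* Take $\ell=\lfloor2^N/(10k)\rfloor$. Then $2^N\le C\log n$, which gives the edge count in (a). ∎

*Theorem 4.2.* Take $\ell=h$. Then
$$\log n\asymp N,\qquad 64^J=4N^2,\qquad L^3=128N,\qquad A^J\ge N^5 .$$
For large $h$, the number of changed edges is at most $Cn/N^3\le n/\log n$. Proposition B.4 gives $\kappa\ge c/N$ and spread $O(N^{16/3})$.

Any two vertices of $B$ are joined by a path with $O(NJ)$ edges. Such a path lifts to one with $O(NJL)=O(N^{4/3}\log N)$ edges in the skeleton of $G$. Normalizing $\min\omega=1$, we get for distinct $x,y$ and large $h$
$$1\le d_\Sigma(x,y)\le CN^{20/3}\log N\le(\log n)^7 .$$
Lemma A.1(ii) now gives (a). Lemma A.1(i), with $C_0=1$, gives (b). ∎

## E Proof of Theorem 4.3

**(a)** Consider the continuous-time walk that crosses each edge at rate 1. Summing along shortest paths extends non-negative curvature to all pairs $x\ne y$. Multiplying an optimal coupling of $m_x$ and $m_y$ by $D/(1-\alpha)$ gives jump rates for two copies of the walk, under which their distance has non-positive drift. Once the copies meet, let them move together.

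Let $z$ follow $x$ on a shortest path to $y$. Replace each joint jump to $(z,y')$ by two separate jumps, to $(z,y)$ and to $(x,y')$, at the same rate. The drift does not increase, because
$$d(z,y)=d(x,y)-d(x,z),\qquad d(x,y')\le d(x,z)+d(z,y').$$
Until the copies meet, their distance $Z_t$ now drops by at least 1 at rate at least 1.

For $\theta>0$, concavity shows that $1-e^{-\theta Z_t}$ has drift at most $-\frac12\theta^2e^{-\theta Z_t}$ while $Z_t>0$. Start from an edge, so that $Z_0\le R$. Then
$$\mathbb E\big[1-e^{-\theta Z_s}\big]\le\theta R,\qquad\int_0^t\mathbb E\big[e^{-\theta Z_s};\,Z_s>0\big]\,ds\le\frac{2R}\theta .$$
Since $\mathbb P(Z_s>0)$ is non-increasing, $t\,\mathbb P(Z_t>0)\le t\theta R+2R/\theta$. Let $v_t(x,y)$ be the total variation distance between the laws at time $t$ of the walks from $x$ and $y$. Taking $\theta=t^{-1/2}$ gives
$$v_t(x,y)\le3R/\sqrt t\quad\text{on every edge}.$$

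The gap implies that at least $\lambda|Y|(n-|Y|)/n$ edges leave any vertex set $Y$. Since $v_t$ is an $\ell^1$ distance, it is a non-negative combination of cut metrics. Hence
$$\frac\lambda n\sum_{\{x,y\}}v_t(x,y)\le\sum_{xy\in E}v_t(x,y)\le\frac{3DnR}{2\sqrt t}.$$

We may assume that $n$ is large in terms of $D$, since $R\ge1$ and $\lambda\le2D$. Take $t=c'_D\log n$ so small that balls of hop radius $16Dt$ have at most $n/2$ vertices. Then at least $n^2/4$ pairs are more than $16Dt$ hops apart. Each walk makes at most $8Dt$ jumps with probability at least $7/8$, so these pairs have $v_t\ge3/4$. It follows that $R\ge\lambda\sqrt t/(8D)$.

**(b)** Put $Qf(x)=(1-\varepsilon)f(x)+\varepsilon\sum_ym_x(y)f(y)$. By (1), if $f$ is 1-Lipschitz for $d^{(t)}$, then $Qf$ is 1-Lipschitz for $d^{(t+1)}$. Applying this repeatedly to the hop distance $f=d^{(0)}(x,\cdot)$ gives
$$d^{(t)}(x,y)\ge Q^tf(y)-Q^tf(x)\ge d^{(0)}(x,y)-2t .$$
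Choose $x,y$ at hop distance at least $\log_Dn-1$. For $t\le(\log_Dn-1)/4$, the edges of a shortest hop path between them have average length at least $1/2$. ∎
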